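# Instance-wise lower bounds for bounded projection-based splitting methods with prescribed coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a projection-based splitting method can be on one given problem if it must stay bounded on all problems. The methods considered have prescribed scalar coefficients and arbitrary memory, and they may be tuned to the given problem. Bounded means that the distance to a solution grows by at most a factor $K\ge 3/2$, in every dimension. We treat the generalized split equality problem and convex feasibility on a ring or a tree, with arbitrary closed convex sets. On every consistent instance we determine, up to a factor $O(K)$, how many rounds such a method needs to halve the distance to the solution set from every starting point. The answer is the reciprocal of an error-bound constant, and it is attained by rescaling and averaging the prediction step of He and Xu. On a general graph with $m$ nodes, the bounds differ by a further factor $O(\sqrt{\log m})$.

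*2020 Mathematics Subject Classification.* 65K05, 90C25, 90C60.

*Key words and phrases.* Splitting method, split equality problem, convex feasibility problem, instance-wise lower bound, Bernstein's inequality.

## 1. Introduction

Let $\mathcal X_i\subset\mathbb R^{n_i}$ be closed convex sets, let $A_i\in\mathbb R^{l\times n_i}$, and let $b\in\mathbb R^l$. The *generalized split equality problem* (GSEP) of He and Xu [10] asks for

$$\mathbf x\in\mathcal X:=\prod_{i=1}^m\mathcal X_i\quad\text{with}\quad A\mathbf x:=\sum_{i=1}^mA_ix_i=b.\tag{1.1}$$

They bring the *convex feasibility problem* (CFP), which asks for a point of $\bigcap_i\mathcal X_i$, into this form by placing the sets on a ring:

$$x_i\in\mathcal X_i,\qquad x_1=x_2,\quad x_2=x_3,\quad\dots,\quad x_m=x_1.\tag{1.2}$$

Their *projection-based splitting method* (ProjSM) for structured variational inequalities, applied to (1.1), makes the prediction

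$$\widetilde x_i=P_{\mathcal X_i}\Big[x_i+\frac1{r_i}A_i^\top\big(\lambda-\beta(A\mathbf x-b)\big)\Big],\qquad\widetilde\lambda=\lambda-\beta(A\widetilde{\mathbf x}-b),\tag{1.3}$$

where $r_i>\frac{m+2}4\beta\|A_i\|^2$. It then corrects $(\mathbf x,\lambda)$ along the line through the predictor. The method converges on every consistent instance. Our question is how much speed such a guarantee leaves available on a *given* instance.

The lower bounds known for classes of methods say that *some* instance is hard. Examples concern linear constraints [1, 15], proximal oracles [21], networks [17, 22] and methods with prescribed coefficients [3]. Exact rates on a given instance are known for particular methods, mainly on subspaces [2, 4, 11]. Without set constraints, the classical inequalities for polynomials limit all bounded semi-iterative methods; see [9]. For the iteration of a nonexpansive map, the triangle inequality limits the distance travelled. We know of no earlier bound that covers all bounded methods with prescribed coefficients on each choice of convex sets.

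We prove two such bounds. Consider a method with prescribed coefficients which uses $k$ rounds and never increases the distance to a solution by more than a factor $K$. If it has this property on all GSEPs with $\|A_i\|\le1$, then its output satisfies

$$\|\mathbf x^+-\mathbf x^0\|\le\frac{Kk}{\sqrt m}\,\|A\mathbf x^0-b\|\qquad\text{for all }\mathbf x^0\in\mathcal X.$$

If it has the property on all CFPs and communicates along the ring, then there are weights $w_i\ge0$ with sum one, depending only on the method, such that

$$\|x^+-x_1\|\le2\sqrt{2\pi}\,Kk\Big(\sum_{i=1}^mw_i\|x_i-x_{i+1}\|^2\Big)^{1/2}$$

for all sets and all points $x_i\in\mathcal X_i$, when it is started at $x_1$. The second bound needs its own proof, because the matrix in (1.2) is fixed and only the sets may vary.

It follows that (1.3), rescaled and averaged, has the optimal halving time in this class on every instance, up to a factor $O(K)$. On the ring, its edge weights must be chosen suitably. We also show that the hyperplanes which Sun and Ye [18] used against cyclic projections are hard for the whole class, in every ordering of the ring. These results do not cover arbitrary adaptive step sizes. Since the correction in ProjSM is adaptive, we analyze it separately on that example.

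The main difficulty is that the output is not a polynomial in the data when the sets are nonlinear. We overcome it by replacing each projector with a causal linear map that reproduces the given run and keeps the method bounded. This step combines duality for performance estimation [8, 19], the factorization of Zames–Falb multipliers [20, 23], and causal interpolation as in [16]. We then deform the linear problem and apply Bernstein's inequality. The deformation used on networks was suggested by the twist of Lieb, Schultz and Mattis [12].

Section 2 collects the tools, and Section 3 defines the methods. Section 4 proves the two inequalities and the upper estimates. Section 5 derives the instance-wise complexities and treats the example. Section 6 concludes.

## 2. Preliminaries

All constraint sets are nonempty, closed and convex, and $\Omega$ denotes the solution set of the problem at hand. Recall that $p=P_C[q]$ if and only if $p\in C$ and

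$$\langle q-p,\ p-y\rangle\ge0,\qquad\forall y\in C.\tag{2.1}$$

A complex Hilbert space is also regarded as a real one, using the real part of its inner product. An entire function $f$ with values in such a space has *type at most* $\tau$ if $\|f(z)\|\le Ce^{\tau|z|}$ for some $C$. A trigonometric polynomial of degree $k$ has type at most $k$.

The following is Bernstein's inequality [5, Theorem 11.1.2], applied to the inner products of $f$ with unit vectors.

**Lemma 2.1.** *If $f$ has type at most $\tau$, then $\|f'(0)\|\le\tau\sup_{z\in\mathbb R}\|f(z)\|$.*

For the GSEP we fix $\ell\in[1,\sqrt m]$ and consider data with

$$\|A_i\|\le1\quad(i=1,\dots,m),\qquad\|A\|\le\ell.\tag{2.2}$$

The first condition is a rescaling of the blocks. The choice $\ell=\sqrt m$ means that only the norms of the blocks are known, as in the condition on $r_i$ in (1.3).

For the CFP we fix a connected graph $G$ on $\{1,\dots,m\}$, $m\ge2$, with edge set $E$. We put

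$$\Gamma:=\begin{cases}\sqrt{\pi/2}&\text{if $G$ is a tree},\\ \sqrt{2\pi}&\text{if $G$ is a ring},\\ 2\sqrt{2\ln(12|E|)}&\text{otherwise}.\end{cases}$$

*Weights* are numbers $w_{ij}\ge0$, $ij\in E$, with sum one. They define the map $B_w\mathbf x:=\big(\sqrt{w_{ij}}(x_i-x_j)\big)_{ij\in E}$.

## 3. The algorithms

We describe a method by the instructions that lead to its output.

**Definition 3.1.** A *program* is a finite list of instructions, each of which creates a vector at a *site*. Site $i\in\{1,\dots,m\}$ has the set $\mathcal X_i$ and a starting point $x_i^0$. An instruction does one of the following.

- It forms a linear combination, with prescribed real coefficients, of earlier vectors at one site. The empty combination gives $0$.
- It makes a *call* at site $i$, turning an earlier vector $v$ there into $P_{\mathcal X_i}[x_i^0+v]-x_i^0$.
- It *transfers* an earlier vector to another site.

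A transfer adds one to the *depth* of a vector. Any other instruction gives the largest depth of its operands, or zero if there are none. The depth of the program, which counts its rounds, is the largest depth that occurs. We list the instructions in order of nondecreasing depth. There are two kinds of programs.

a) A *GSEP program* has an extra site $0$, which initially holds $A\mathbf x^0-b$ at depth one. Transfers are $v\mapsto A_iv$ from site $i$ to site $0$, and $v\mapsto A_i^\top v$ from site $0$ to site $i$. The output is $\mathbf x^+=\mathbf x^0+(v_1,\dots,v_m)$, where $v_i$ is a designated vector at site $i$.

b) In a *network program* all sites have the same starting point $x^0\in\mathbb R^n$. A transfer copies a vector along an edge of $G$. The output is $x^+=x^0+v$, where $v$ is a designated vector at site $1$.

Memory, message sizes and the number of calls per round are unrestricted. The coefficients may be designed with full knowledge of one instance, and the resulting list can be run on any other. When both kinds are treated together, we write $x^0$ and $x^+$ for the start and the output.

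**Definition 3.2.** A program is *$K$-bounded* if

$$\|x^+-x^*\|\le K\|x^0-x^*\|$$

for all instances in all finite dimensions (subject to (2.2) for the GSEP), all $x^0$ and all $x^*\in\Omega$. It *halves* an instance if $\operatorname{dist}(x^+,\Omega)\le\frac12\operatorname{dist}(x^0,\Omega)$ for every $x^0$.

**Remark 3.3.** Suppose the iterates of a method are outputs of programs and form a bounded sequence on each consistent instance in Hilbert space. Then these programs are $K$-bounded with a common $K$, which may depend on $m$. Otherwise, translation and scaling would give instances with solution $0$, a start of norm $2^{-j}$, and an iterate of norm at least $j$. The method would be unbounded on their direct sum.

Thus Definition 3.2 covers the splittings of [6, 14], with prescribed parameters and translation-equivariant initialization. Cyclic and simultaneous projections with prescribed relaxation parameters in $[0,2]$ have $K=1$.

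The upper bounds use (1.3) with $\beta=1$ and with averaging in place of the correction.

**(Averaged prediction scheme).** Given a constraint $B\mathbf x=c$ and $D=\operatorname{diag}(r_iI)$, set $\lambda^0=0$ and compute

$$\begin{aligned}\mathbf x^{t+1}&=P_{\mathcal X}\big[\mathbf x^t+D^{-1}B^\top(\lambda^t-B\mathbf x^t+c)\big],\\ \lambda^{t+1}&=\lambda^t-(B\mathbf x^{t+1}-c),\end{aligned}\qquad\bar{\mathbf x}=\frac1N\sum_{t=1}^N\mathbf x^t.\tag{3.1}$$

a) For the GSEP, take $B=A$, $c=b$ and $r_i=2\ell^2$, and output $\bar{\mathbf x}$. The depth is $2N$.

b) On a network, take $B=B_w$, $c=0$ and $r_i=2\sum_{j:\,ij\in E}w_{ij}+1/m$, increase $r_1$ by $4$, and output $\bar x_1$. Each multiplier is stored at both ends of its edge, so the depth is at most $N-1$.

## 4. Complexity analysis

We first turn boundedness into a quadratic inequality that remains valid when the calls are answered arbitrarily.

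In a *free run* of a program, the spaces are real Hilbert spaces and the start is arbitrary. For the GSEP, $b=0$ and the $A_i$ are any operators satisfying (2.2). The $t$-th call, with *query* $q_t=x_i^0+v$, receives an arbitrary *answer* $p_t$, and the program continues with $p_t-x_i^0$. Let $T_i$ be the set of calls at site $i$, and put $p_0:=0$ and

$$I_{ts}:=\langle q_t-p_t,\ p_t-p_s\rangle,\qquad t\in T_i,\quad s\in(T_i\cup\{0\})\setminus\{t\}.$$

**Lemma 4.1.** *Let a program be $K$-bounded and let $K'>K$. There are numbers $\mu_{ts}>0$ such that every free run satisfies*

$$\|x^+\|^2+\sum\mu_{ts}I_{ts}\le K'^2\|x^0\|^2.\tag{4.1}$$

*Proof.* Call $\|x^0\|^2+\sum_t\|q_t-p_t\|^2$ the size of a free run. If it is zero, all vectors vanish. Let $S$ be the set of vectors

$$\big(\|x^+\|^2-K'^2\|x^0\|^2,\ (I_{ts})\big)$$

obtained from runs of size one. It is convex, because the direct sum of two runs scaled by $\sqrt\theta$ and $\sqrt{1-\theta}$ is a run.

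The set $S$ is also compact. Replace each space by the span of the starting points and program vectors in it, and each $A_i$ by its compression. This changes no vector and preserves (2.2). The dimensions are now bounded in terms of the program, so $S$ is the continuous image of a compact set of data.

Suppose that $S$ contains a nonnegative vector. By (2.1), the answers in that run are projections onto the polytopes $\operatorname{conv}(\{0\}\cup\{p_s:s\in T_i\})$. This instance has the solution $0$, so $K'\|x^0\|\le\|x^+\|\le K\|x^0\|$ and $x^0=0$. By induction, $q_t=0$ and $I_{t0}=-\|p_t\|^2\ge0$ for every $t$. The size is then zero, a contradiction.

Strict separation from the nonnegative orthant gives a functional with nonnegative coefficients that is negative on $S$. By compactness we may make all its coefficients positive. Dividing by the first one and using homogeneity gives (4.1). □

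Next we interpolate a finite sequence of projections by a causal linear map.

**Lemma 4.2.** *Let $0\in C\subset\mathbb R^n$ and $p_t=P_C[q_t]$ for $1\le t\le N$. Let $\mu_{ts}>0$ for $1\le t\le N$, $0\le s\le N$, $s\ne t$. There are matrices $Q_{ts}$ such that $p_t=\sum_{s=1}^tQ_{ts}q_s$ and, for all $q_1',\dots,q_N'$, the vectors $p_0'=0$ and $p_t'=\sum_{s=1}^tQ_{ts}q_s'$ satisfy*

$$\sum\mu_{ts}\langle q_t'-p_t',\ p_t'-p_s'\rangle\ge0.\tag{4.2}$$

*Proof.* Write $g_t=q_t-p_t$, and likewise with primes. Call a square matrix *admissible* if its off-diagonal entries are nonpositive and its row sums are positive. The left side of (4.2) equals $\sum_{r,s=1}^NZ^N_{rs}\langle g_r',p_s'\rangle$ for an admissible matrix $Z^N$. Define successive Schur complements by

$$Z^{t-1}_{rs}:=Z^t_{rs}-\frac{Z^t_{rt}Z^t_{ts}}{Z^t_{tt}},\qquad r,s<t.$$

Their off-diagonal entries are nonpositive. If $Z^t$ has row sums $\nu_r$, then $Z^{t-1}$ has row sums $\nu_r-Z^t_{rt}\nu_t/Z^t_{tt}\ge\nu_r$. Hence every $Z^t$ is admissible. Put

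$$J_t:=\sum_{r,s\le t}Z^t_{rs}\langle g_r,p_s\rangle,\qquad\widehat g_t:=\frac{\sum_{s\le t}Z^t_{st}g_s}{\sqrt{Z^t_{tt}}},\qquad\widehat p_t:=\frac{\sum_{s\le t}Z^t_{ts}p_s}{\sqrt{Z^t_{tt}}}.$$

With $J_0=0$, the identity $J_t=J_{t-1}+\langle\widehat g_t,\widehat p_t\rangle$ holds for arbitrary sequences.

By admissibility, $J_t$ is a nonnegative combination of terms $\langle g_r,p_r\rangle$ and $\langle g_r,p_r-p_s\rangle$. For the given data, (2.1) therefore yields $J_t\ge0$. Set $e_t:=2\sqrt{J_t}$. The vectors $(\widehat p_t+\widehat g_t,e_{t-1})$ and $(\widehat p_t-\widehat g_t,e_t)$ have the same norm. Choose an orthogonal map $R_t$ of $\mathbb R^{n+1}$ that sends the first to the second.

For arbitrary queries $q_t'$, set $e_0'=0$ and define $p_t'$ and $e_t'$ recursively by

$$(\widehat p_t'-\widehat g_t',\ e_t')=R_t(\widehat p_t'+\widehat g_t',\ e_{t-1}').$$

The unknown $p_t'$ cancels on the right, since $p_t'+g_t'=q_t'$. On the left it has the coefficient $2\sqrt{Z^t_{tt}}$. Thus $p_t'$ is a uniquely determined linear function of $q_1',\dots,q_t'$, and it equals $p_t$ for the given queries. Orthogonality gives $e_t'^2-e_{t-1}'^2=4\langle\widehat g_t',\widehat p_t'\rangle$. Summing, we obtain $4J_N'=e_N'^2\ge0$, which is (4.2). □

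We extend $Q_{ts}$ to any Hilbert space containing $\mathbb R^n$. In a complex space we first complexify it. On the orthogonal complement we let it be the identity if $s=t$, and zero otherwise. Inequality (4.2) persists, since its left side splits over these orthogonal parts. From now on, sums involving $Q_{ts}$ run over the calls $s\le t$ at the site of $t$.

**Lemma 4.3.** *Run a $K$-bounded program on any instance, consistent or not. Let $x_i\in\mathcal X_i$ and $K'>K$. There are matrices $Q_{ts}$ with the following properties.*

a) *The given run satisfies $p_t-x_i=\sum_sQ_{ts}(q_s-x_i)$ for $t\in T_i$.*

b) *Let $U_i$ be unitary operators on larger Hilbert spaces. Every free run in these spaces with $p_t=U_i\sum_sQ_{ts}U_i^{-1}q_s$ for $t\in T_i$ satisfies $\|x^+\|\le K'\|x^0\|$.*

*Proof.* At site $i$, apply Lemma 4.2 to the set $\mathcal X_i-x_i$, the queries $q_t-x_i$ and the numbers $\mu_{ts}$ of Lemma 4.1. This gives a). In b), the operators $U_i$ preserve inner products, so (4.2) shows that each site contributes a nonnegative amount to the sum in (4.1). □

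The first lower bound follows by deforming the matrices $A_i$.

**Theorem 4.4.** *Let a GSEP program be $K$-bounded and have depth $k$. On every instance satisfying* (2.2),

$$\|\mathbf x^+-\mathbf x^0\|\le\frac{Kk}{\ell}\,\|A\mathbf x^0-b\|,\qquad\forall\mathbf x^0\in\mathcal X.\tag{4.3}$$

*Proof.* Let $\rho=\|A\mathbf x^0-b\|$. If $\rho=0$, every vector of the run vanishes. Otherwise put $u=(A\mathbf x^0-b)/\rho$ and apply Lemma 4.3 with $x_i=x_i^0$. In the given run, call $t$ then returns $\sum_sQ_{ts}v_s$, where $v_s$ is the operand of call $s$.

Adjoin a unit vector $e$ orthogonally to each $\mathbb R^{n_i}$, and define

$$A_i(z)(v+\tau e):=(\cos z)A_iv+\frac{\ell}{\sqrt m}\,\tau(\sin z)\,u.$$

For real $z$ these operators satisfy (2.2), by the Cauchy–Schwarz inequality. Consider the free run of Lemma 4.3 b) with these operators, with $U_i=I$, and with start $(e,\dots,e)$. Its output $f(z)$ satisfies $\|f(z)\|\le K'\sqrt m$.

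The initial vector at site $0$ is $\ell\sqrt m(\sin z)u$. Call $t$ returns

$$\sum_sQ_{ts}\big(e+v_s(z)\big)-e=\sum_sQ_{ts}v_s(z).$$

Earlier calls have no greater depth. By induction, every vector $v(z)$ of depth $d$ is a trigonometric polynomial of degree at most $d$, and $v(0)=0$.

Consequently the derivatives $v'(0)$ obey the same linear recursion as the vectors of the given run, with $\ell\sqrt m\,u$ in place of $\rho u$. Hence

$$f'(0)=\frac{\ell\sqrt m}{\rho}(\mathbf x^+-\mathbf x^0).$$

Lemma 2.1 gives $\|f'(0)\|\le kK'\sqrt m$. Letting $K'\downarrow K$ proves (4.3). □

On a network the transfers are fixed, so we rotate the maps $Q_{ts}$ instead. The next lemma supplies commuting rotations that differ little across each edge. It uses the standard devices of Gaussian sign rounding and repeated truncation.

**Lemma 4.5.** *Let $x_1,\dots,x_m\in\mathbb R^n$ satisfy $\|x_i-x_j\|\le\delta$ for $ij\in E$, and let $\omega$ be a standard Gaussian vector in $\mathbb R^n$. There are real measurable functions $\phi_i(\omega)$ with*

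$$\phi_1=0,\qquad|\phi_i-\phi_j|\le\Gamma\delta\quad(ij\in E),\qquad\mathbb E[\phi_i\omega]=x_i-x_1.$$

*Proof.* For $y\in\mathbb R^n$ put $s(y)=\sqrt{\pi/2}\,\|y\|\operatorname{sgn}\langle\omega,y\rangle$, so that $\mathbb E[s(y)\omega]=y$. On a tree, let $\phi_i$ be the sum of $s(y)$ over the increments $y$ along the path from $1$ to $i$.

On a ring, put $s_j=s(x_{j+1}-x_j)$ with $x_{m+1}=x_1$, and let $\bar s$ be the mean of the $s_j$. Then $\mathbb E[\bar s\omega]=0$. The functions $\phi_i=\sum_{j<i}(s_j-\bar s)$ satisfy $\phi_{m+1}=0$ and have the required properties.

In general, let $\tau=\sqrt{2\ln(12|E|)}$. Let $F$ be the event that $|\langle\omega,x_i-x_j\rangle|>\tau\delta$ for some edge. Then $\mathbb P(F)\le|E|e^{-\tau^2/2}=1/12$. By the Cauchy–Schwarz inequality, the matrix $S=\mathbb E[\omega\omega^\top1_F]$ has norm at most $\sqrt{3\mathbb P(F)}\le1/2$. The functions $\psi_i=\langle\omega,x_i-x_1\rangle1_{F^c}$ differ by at most $\tau\delta$ across each edge, and

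$$\mathbb E[\psi_i\omega]=(I-S)(x_i-x_1).$$

Repeat the construction with the points $Sx_i$ and the bound $\delta/2$, and so on. The sum of the resulting functions satisfies the claim with $\Gamma=2\tau$. □

**Theorem 4.6.** *Let a network program be $K$-bounded and have depth $k$. There are weights $w$, independent of the instance, with the following property. For all sets $\mathcal X_i$ and all $\mathbf x\in\mathcal X$, the output from the start $x^0=x_1$ satisfies*

$$\|x^+-x_1\|\le2\Gamma Kk\,\|B_w\mathbf x\|.\tag{4.4}$$

*Proof.* Put $\delta=\max_{ij\in E}\|x_i-x_j\|$. We first show that

$$\|x^+-x_1\|\le2\Gamma Kk\delta.\tag{4.5}$$

Take $Q_{ts}$ from Lemma 4.3 and $\phi_i$ from Lemma 4.5. Embed $\mathbb R^n$ isometrically in the complex space $L^2(\omega)$ by $y\mapsto\langle\omega,y\rangle$. The orthogonal projection onto its complex span is identified with $\Pi\psi=\mathbb E[\psi\omega]$, and it commutes with every $Q_{ts}$. The constant function $\mathbf 1$ is orthogonal to this span, so $\sum_sQ_{ts}\mathbf 1=\mathbf 1$.

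For $z\in\mathbb C$, let $U_i(z)$ be multiplication by $\exp(\mathrm iz\phi_i)$. Start the program at $\mathbf 1$, and let call $t\in T_i$ return

$$U_i(z)\sum_sQ_{ts}U_i(z)^{-1}\big(\mathbf 1+v_s(z)\big)-\mathbf 1,\tag{4.6}$$

where $v_s(z)$ is the operand of call $s$. All vectors are entire functions of $z$. By Lemma 4.3 b), the output satisfies $\|f(z)\|\le K'$ for real $z$.

Let $d_i$ be the distance from $1$ to $i$ in $G$. We claim that if $v$ has depth $d$ and lies at site $i$, then $U_i^{-1}v$ has type at most $\Gamma\delta(2d+d_i)$. Since $|\phi_i|\le\Gamma\delta d_i$, the function $U_i^{-1}\mathbf 1$ has type at most $\Gamma\delta d_i$. Hence linear combinations and the calls (4.6) preserve the claim. A transfer from $j$ to $i$ multiplies $U_j^{-1}v$ by $\exp(\mathrm iz(\phi_j-\phi_i))$, which adds at most $\Gamma\delta$ to the type. It preserves the claim because $2d+d_j+1\le2(d+1)+d_i$. As $U_1=I$, the output $f$ has type at most $2\Gamma\delta k$.

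At $z=0$ all program vectors vanish. The derivative of (4.6) there is

$$\mathrm i\phi_i+\sum_sQ_{ts}\big(v_s'(0)-\mathrm i\phi_i\big).$$

In the given run, by Lemma 4.3 a), the same call returns

$$(x_i-x_1)+\sum_sQ_{ts}\big(v_s-(x_i-x_1)\big).$$

Since $\Pi\phi_i=x_i-x_1$, induction shows that $\Pi v'(0)=\mathrm iv$ for every vector $v$ of the given run. Thus $\|x^+-x_1\|\le\|f'(0)\|\le2\Gamma\delta kK'$ by Lemma 2.1. Letting $K'\downarrow K$ gives (4.5).

To obtain the weights, consider the vectors

$$\Big(\|x^+-x_1\|^2-(2\Gamma Kk)^2\|x_i-x_j\|^2\Big)_{ij\in E}$$

arising from all dimensions, sets and points $\mathbf x\in\mathcal X$. They form a convex cone, because the program commutes with scaling and acts componentwise on Cartesian products. By (4.5), this cone misses the open positive orthant. Hence there is a nonzero $w\ge0$ whose inner product with every vector of the cone is nonpositive. Normalizing $w$ gives (4.4). □

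The upper estimates follow from the usual ergodic argument for primal-dual iterations [1, 7]. We include it to fix the constants.

**Lemma 4.7.** *Both versions of* (3.1) *are $\frac32$-bounded, and $\bar{\mathbf x}\in\mathcal X$. On consistent instances they satisfy, respectively,*

$$\|A\bar{\mathbf x}-b\|\le\frac{\sqrt2\,\ell}{N}\operatorname{dist}(\mathbf x^0,\Omega),\qquad\|B_w\bar{\mathbf x}\|\le\frac3N\operatorname{dist}(x^0,\Omega).$$

*Proof.* Put $H=D-B^\top B$ and $\|\mathbf y\|_H^2=\langle\mathbf y,H\mathbf y\rangle$. In case a), $\ell^2I\preceq H\preceq2\ell^2I$. In case b), the inequality $\|y_i-y_j\|^2\le2\|y_i\|^2+2\|y_j\|^2$ gives $\|\mathbf y\|_H\ge2\|y_1\|$. Moreover $\|(y,\dots,y)\|_H=3\|y\|$ in that case, because $\sum r_i=9$.

Let $\mathbf x^*\in\mathcal X$ satisfy $B\mathbf x^*=c$. Applying (2.1) to each block yields

$$\langle\mathbf x^*-\mathbf x^{t+1},H(\mathbf x^{t+1}-\mathbf x^t)\rangle+\langle\lambda^{t+1},\lambda^t-\lambda^{t+1}\rangle\ge0.$$

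Hence $\|\mathbf x^t-\mathbf x^*\|_H^2+\|\lambda^t\|^2$ is nonincreasing. Since $B\bar{\mathbf x}-c=-\lambda^N/N$, both $\|\bar{\mathbf x}-\mathbf x^*\|_H$ and $N\|B\bar{\mathbf x}-c\|$ are at most $\|\mathbf x^0-\mathbf x^*\|_H$. The bounds on $H$ finish the proof. □

## 5. Applications

### 5.1. Generalized split equality problem

For an instance with $\varnothing\ne\Omega\ne\mathcal X$, define the error-bound constant

$$\sigma:=\inf_{\mathbf x\in\mathcal X\setminus\Omega}\frac{\|A\mathbf x-b\|}{\operatorname{dist}(\mathbf x,\Omega)}\in[0,\ell].$$

**Theorem 5.1.** *Fix such an instance satisfying* (2.2). *If $\sigma=0$, no $K$-bounded program halves it. If $\sigma>0$, every $K$-bounded program that halves it has depth at least $\ell/(2K\sigma)$, and scheme* (3.1) *halves it with depth at most $8\ell/\sigma$.*

*Proof.* A halving program moves each $\mathbf x^0\in\mathcal X$ by at least $\frac12\operatorname{dist}(\mathbf x^0,\Omega)$. Thus (4.3) gives $2Kk\sigma\ge\ell$. Conversely, $\operatorname{dist}(\bar{\mathbf x},\Omega)\le\|A\bar{\mathbf x}-b\|/\sigma$, so $N=\lceil3\ell/\sigma\rceil$ suffices by Lemma 4.7. □

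If only the block norms are known, the halving time is of order $\sqrt m/\sigma$ for fixed $K\ge3/2$. The factor $\sqrt m$ reflects the growth of $r_i$ in (1.3). It is unavoidable in this class on *every* instance, even when the ranges of the $A_i$ are mutually orthogonal.

**Remark 5.2.** Inequality (4.3) is also quantitative when $\sigma=0$. Suppose that for some $p>1$ and all small $t>0$, there is a point of $\mathcal X$ at distance $t$ from $\Omega$ with residual at most $Ct^p$. For large $k$, take $t=(\ell/(2CKk))^{1/(p-1)}$. From that point, every $K$-bounded program of depth $k$ has error at least $t/2$.

### 5.2. Convex feasibility on a network

Let $\Omega=\bigcap_i\mathcal X_i$, with $\varnothing\ne\Omega\ne\mathcal X_1$. Define

$$\sigma_w:=\inf_{\mathbf x\in\mathcal X,\ x_1\notin\Omega}\frac{\|B_w\mathbf x\|}{\operatorname{dist}(x_1,\Omega)},\qquad\sigma_G:=\max_w\sigma_w.$$

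The maximum exists because $\sigma_w^2$ is an infimum of linear functions of $w$. On the ring, $\sigma_G$ is the error-bound constant of (1.2) under the best weighting of its equations.

**Theorem 5.3.** a) *If $\sigma_G=0$, no $K$-bounded network program halves the instance. If $\sigma_G>0$ and $K\ge3/2$, the least depth $k^*$ of such a program satisfies*

$$\frac1{4\Gamma K\sigma_G}\le k^*\le\frac6{\sigma_G}.$$

b) *For each $K$-bounded network program of depth $k\ge1$, there is one scheme* (3.1) *of depth at most $24\Gamma Kk$ that halves every instance halved by that program.*

*Proof.* Let $w$ be the weights of Theorem 4.6. If the program halves an instance, then (4.4) gives $4\Gamma Kk\sigma_w\ge1$. This proves the lower bound and the case $\sigma_G=0$.

For any weights $w$, Lemma 4.7 shows that (3.1) halves the instance once $N\sigma_w\ge6$. Its depth is at most $N-1$. For a), take maximizing weights and $N=\lceil6/\sigma_G\rceil$. For b), take the weights of the program and $N=\lceil24\Gamma Kk\rceil$. Instances with $\Omega=\mathcal X_1$ are solved exactly by (3.1). □

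The network resource allocation problem in [10] becomes the CFP when its utilities vanish. The lower bound therefore also applies to bounded methods with prescribed coefficients on those allocation problems.

### 5.3. An instance that is hard in every order

Let $m\ge6$, $\kappa\ge2m$ and $c=1-m/\kappa\ge1/2$. Following Sun and Ye [18], let $C$ be the $m\times m$ matrix with unit diagonal and all other entries equal to $c$. Let $a_i$ be the columns of $C^{1/2}$, and put $\mathcal X_i=a_i^\perp$. Then $\Omega=\{0\}$ and

$$\operatorname{dist}^2(x,\Omega)\le\frac\kappa m\sum_{i=1}^m\operatorname{dist}^2(x,\mathcal X_i),\qquad\forall x.\tag{5.1}$$

**Corollary 5.4.** *In every ordering of these hyperplanes on the ring, a $K$-bounded program that halves the instance has depth at least $m\sqrt\kappa/(126K)$. Scheme* (3.1) *halves every ring instance satisfying* (5.1) *with depth at most $3m\sqrt\kappa$.*

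*Proof.* All orderings are isometric, so consider the natural one. Let $h=(1,\dots,1)^\top/\sqrt m$, and let $u$ have the coordinates $u_i=\sqrt{2/m}\sin(2\pi(i-1)/m)$. These vectors are orthonormal, and

$$\langle a_i,u\rangle=\sqrt{1-c}\,u_i,\qquad\langle a_i,h\rangle=\sqrt{c+(1-c)/m}.$$

Hence $x_i:=u-\theta u_ih$ lies in $\mathcal X_i$ for all $i$, with one constant $0<\theta\le\sqrt{2m/\kappa}$. We have

$$x_1=u,\qquad\|x_i\|\ge1,\qquad\|x_i-x_{i+1}\|\le\frac{4\pi}{m\sqrt\kappa}.\tag{5.2}$$

By (4.4), halving requires $16\pi\sqrt{2\pi}\,Kk\ge m\sqrt\kappa$, and $16\pi\sqrt{2\pi}<126$.

For the upper bound take uniform weights. Every $\mathbf x\in\mathcal X$ satisfies

$$\|x_1-x_i\|\le\frac12\sum_j\|x_j-x_{j+1}\|\le\frac m2\|B_w\mathbf x\|.$$

Thus (5.1) gives $\sigma_w\ge2/(m\sqrt\kappa)$, and Lemma 4.7 applies. □

A sequential method that makes $N$ sweeps in a fixed cyclic order becomes a ring program of depth $mN$ by carrying its memory around the ring. So every $K$-bounded cyclic method with prescribed coefficients needs at least $\sqrt\kappa/(126K)$ sweeps to halve this instance, whatever relaxation or momentum it uses. The accelerated randomized Kaczmarz method [13] halves the root-mean-square error with the work of $O(\sqrt{\kappa/m})$ sweeps. Sun and Ye asked whether their gap between cyclic and randomized methods extends to other deterministic methods. For this class with fixed $K$, a gap of order $\sqrt m$ persists on their own example. The separation in [21] uses an instance constructed against the method.

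**Remark 5.5.** The restrictions on the methods cannot simply be dropped. The matrix $W=\frac1m\sum_i(I-P_{\mathcal X_i})=C/m$ has only two eigenvalues, $\tau_1$ and $\tau_2$. Thus $(I-W/\tau_1)(I-W/\tau_2)x^0=0$, and a ring program of depth $2m$ solves this instance exactly. Its constant $K$ necessarily grows with $\kappa$. Conjugate gradients finds the same polynomial adaptively.

We finally compare ProjSM with the order $m\sqrt\kappa$ of Corollary 5.4. We measure its error in the primal-dual norm used in [10], namely $\|(\mathbf x,\lambda)\|_M^2=\sum r_i\|x_i\|^2+\|\lambda\|^2/\beta$.

**Proposition 5.6.** *Apply ProjSM, with Correction step I of* [10] *and constant $r_i$ as in* (1.3), *to the formulation* (1.2) *of this instance. In every ordering, there is a start from which halving the $M$-distance to the primal-dual solution set takes at least $3m^3\kappa/(128\pi^2)-1$ iterations.*

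*Proof.* Here $\|A_i\|^2=2$, so $r_i\ge m\beta/2$. Let $\mathbf y$ minimize $\beta\|A\mathbf y\|^2$ over $\mathbf y\in\mathcal X$ with $\sum r_i\|y_i\|^2=1$, and let $s>0$ be the minimum. By (5.2), $s\le32\pi^2/(m^3\kappa)<1$. Optimality gives $\beta P_{\mathcal X}D^{-1}A^\top A\mathbf y=s\mathbf y$, where $D=\operatorname{diag}(r_iI)$.

Consider the plane of points $(\xi\mathbf y,\ \eta\beta A\mathbf y/\sqrt s)$. Every primal-dual solution has the form $(0,\lambda)$ with $A^\top\lambda\perp\mathcal X$, so it is $M$-orthogonal to this plane. The squared distance from a point of the plane to the solution set is therefore $\xi^2+\eta^2$.

Prediction (1.3) preserves the plane and gives $\widetilde\xi=(1-s)\xi+\sqrt s\,\eta$ and $\widetilde\eta=\eta-\sqrt s\,\widetilde\xi$. It thus multiplies $\zeta:=\sqrt{1-s}\,\xi+\mathrm i\eta$ by $1-s-\mathrm i\sqrt{s(1-s)}$. A correction $\zeta\mapsto\zeta-\alpha(\zeta-\widetilde\zeta)$, for any real $\alpha$, multiplies $|\zeta|^2$ by

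$$1-2\alpha s+\alpha^2s\ge1-s.$$

From the start $(\mathbf y,0)$, the squared distance after $k$ iterations is at least $(1-s)^{k+1}\ge1-(k+1)s$. Halving requires $(k+1)s\ge3/4$. □

## 6. Conclusions

For a method with prescribed coefficients, boundedness on all problems limits the speed on each single problem. For the GSEP, and for the CFP on rings and trees, a rescaled and averaged form of the ProjSM prediction attains this limit up to a factor $O(K)$. Additional memory, momentum or tuning cannot shorten the halving time by more than that factor. We do not know whether the factor $\sqrt{\log m}$ is needed on general graphs. We also leave open the corresponding instance-wise question for structured variational inequalities with nonzero operators.
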